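# An Exact Page Formula for Non-Hermitian Eigenstates of Unitarily Invariant Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Page's formula gives the mean entanglement entropy of a random pure state. We extend it to the biorthogonal eigenstates of any unitarily invariant non-Hermitian ensemble with simple spectrum. The formula is exact for all subsystem dimensions $N_A\le N_B$ and depends on the ensemble only through the overlap $\Omega$ of the left and right eigenvectors. At large $N_A$, a third-order transition at $\Omega=N_B/N_A$ separates a volume law from a plateau. For bulk eigenstates of the complex Ginibre ensemble we obtain, as $N_A\to\infty$, the entanglement spectrum and the full distribution of the entropy at every aspect ratio, including $N_A=N_B$. This proves the mean predicted by Cipolloni and Kudler-Flam and corrects their variance. Eigenstates at the spectral edge obey a volume law up to one quarter of the system.

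***Introduction.***— The entanglement of chaotic eigenstates is usually measured against that of a Haar random state. The benchmark is useful because its mean entropy is known in every dimension, through a formula conjectured by Page [1] and proved soon afterwards [2]. In this Letter we establish the corresponding formula for non-Hermitian eigenstates.

Let $H$ act on $\mathcal H_A\otimes\mathcal H_B$. Throughout,
$$m=N_A,\quad n=N_B,\quad 2\le m\le n,\quad N=mn,\quad \nu=n-m,\quad \kappa=m/n .$$
A simple eigenvalue of $H$ has left and right eigenvectors with $\langle L|R\rangle=1$. They define a density matrix and an overlap,
$$\rho=|R\rangle\langle L|,\qquad \Omega=\|L\|^2\|R\|^2\ge1 .$$
With $\rho_A=\mathrm{Tr}_B\,\rho$, we study the entropy of Tu, Tzeng and Chang [3],
$$S=-\sum_{\lambda\in\mathrm{Spec}\,\rho_A}\lambda\log|\lambda| .$$
It is complex in general. It is symmetric under $A\leftrightarrow B$, so $m\le n$ is no restriction.

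Cipolloni and Kudler-Flam [4] considered an eigenvalue $z$, $|z|<1$, of a complex Ginibre matrix with entries of variance $1/N$. For $1\ll m\ll n$ they argued that $\rho_A$ is approximately a shifted and randomly rescaled Ginibre matrix. From this approximation, supported by numerics, they derived the entanglement spectrum, a variance for $S$, and the plateau
$$\mathbb E[S\,|\,z]\approx\tfrac12\big(1-\gamma-\log(1-|z|^2)\big),\tag{1}$$
where $\gamma$ is Euler's constant. They left open the spectrum at $m=n$ and the edge $|z|\approx1$. Related entropies have been studied for pairs of independent Haar states [5, 6], and Chen, Meyer and Xian [6] compare $S$ with singular value entropies of Ginibre eigenstates. We know of no earlier exact formula or limit theorem for $S$ in this setting.

We first describe $\rho_A$ without approximation and deduce the entanglement spectrum. We then compute the mean of $S$ at fixed $\Omega$, find its asymptotics uniformly in $\Omega$, and specialize to the Ginibre ensemble. The longer proofs are in the Supplemental Materials.

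***Structure of Reduced Density Matrix.***— Every rank-one idempotent has the form $|u\rangle(\langle u|+\sqrt{\Omega-1}\,\langle v|)$ with $u,v$ orthonormal. We write $\mathbb P(\,\cdot\,|\Omega)$ for the law obtained from a Haar distributed pair $(u,v)$. It is weakly continuous in $\Omega$, and it is the conditional law of any $\rho$ whose distribution is unitarily invariant. We may therefore compute with whichever invariant model is convenient.

Under $\mathbb P_0$, let $P,Q$ be independent $m\times n$ matrices of standard complex Gaussians, viewed also as vectors in $\mathcal H_A\otimes\mathcal H_B$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $W=PQ^\dagger$, and put
$$T=\sum_j\lambda_j,\qquad Y=\sum_j\lambda_j\log|\lambda_j| .$$
The idempotent $\rho=|P\rangle\langle Q|/T$ is unitarily invariant, and
$$\rho_A=\frac WT,\qquad \Omega=\frac{\|P\|^2\|Q\|^2}{|T|^2},\qquad S=\log|T|-\frac YT .\tag{2}$$
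Norms are Hilbert–Schmidt unless marked otherwise. The last identity remains valid if $W$ is rescaled.

The variables $\rho$, $\|P\|^2$, $\|Q\|^2$ and $\arg T$ are independent. The squared norms are Gamma$(N)$, the phase is uniform, and $1/\Omega$ is Beta$(1,N-1)$. Moreover, $T$ is $\|P\|$ times an independent standard complex Gaussian.

We use two known results.

**(A)** (Osborn [7]; see [8, Theorem 2 and its proof].) The generalized Schur decomposition gives upper triangular $m\times m$ matrices $S_1,S_2$ and a $\nu\times m$ block $S_3$ such that
$$\lambda_j=(S_1)_{jj}(S_2)_{jj},\qquad \|P\|=\|S_1\|,\qquad \|Q\|^2=\|S_2\|^2+\|S_3\|^2 .$$
Their joint density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\,|\det S_1|^{2\nu}e^{-\|P\|^2-\|Q\|^2}$. Hence the $\lambda_j$ form a determinantal process. Its kernel is the projection onto polynomials of degree less than $m$ in $L^2(w)$, where $w$ is the radial measure with
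$$\int|\lambda|^{2s}\,dw=\Gamma(s+1)\Gamma(s+\nu+1).\tag{3}$$

**(B)** (Fyodorov [9, Theorem 2.3 and Eqs. (2.19), (2.24), (2.25)]; the bulk limit is also due to Bourgade and Dubach [10].) Choose a Ginibre eigenvalue uniformly and condition it to equal $z$. Then $x=1/\Omega$ has density $x(1-x)^{N-2}e^{N|z|^2x}$ times a polynomial of degree at most two, which is constant when $z=0$. For fixed $|z|<1$,
$$N/\Omega\ \Rightarrow\ \theta_z:=\frac{\gamma_2}{1-|z|^2},$$
where $\gamma_2$ has density $ge^{-g}$. For $|z|=1+\delta/\sqrt N$ with $\delta$ fixed, $\Omega/\sqrt N$ converges in law to a positive variable $\sigma_\delta$ with an explicit density.

For a determinantal process with projection kernel $\Pi$, the standard variance formula gives
$$\mathrm{Var}\sum_j\varphi(\lambda_j)=\frac12\iint|\varphi(\lambda)-\varphi(\lambda')|^2|\Pi(\lambda,\lambda')|^2\le \mathrm{Lip}(\varphi)^2\,\mathrm{Var}\,T .\tag{4}$$
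The following lemma relates the Ginibre ensemble to $\mathbb P_0$.

**Lemma 1.** *Fix $|z|<1$ and set $\theta=N/\Omega$. Given $z$, the Ginibre law of $\rho$ has a density $D_N(\theta)$ relative to its law under $\mathbb P_0$. As $N\to\infty$, $D_N(\theta)/\theta$ converges locally uniformly to $(1-|z|^2)^2e^{|z|^2\theta}$ and stays bounded in $L^{1+\epsilon}(\mathbb P_0)$ for some $\epsilon>0$.*

*Proof.* Both laws are unitarily invariant, so (B) gives $D_N=\theta e^{|z|^2\theta}q_N(\theta)$, with $\deg q_N\le2$ and $q_N\ge0$ on $[0,N]$. Under $\mathbb P_0$ the density of $\theta$ is at most $e^{2-\theta}$ and tends to $e^{-\theta}$ locally uniformly. Normalization therefore bounds $\int_1^2q_N$, and hence the coefficients of $q_N$. The weak limit in (B) forces $q_N\to(1-|z|^2)^2$. Finally, choose $\epsilon$ with $(1+\epsilon)|z|^2<1$. ∎

Under $\mathbb P_0$ we have $\theta-|T|^2/N\to0$ in probability. By Lemma 1, any weak limit that holds jointly with $\theta$ under $\mathbb P_0$ transfers to the Ginibre ensemble. One only reweights the exponential law of $\theta$ into the law of $\theta_z$.

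***Entanglement Spectrum.***— For $c\in[0,1]$, let $\mu_c$ be the probability measure on the unit disk with density $\pi^{-1}[(1-c)^2+4c|\lambda|^2]^{-1/2}$. It is the known limiting spectrum of a product of two rectangular Gaussian matrices [8, 11].

**Theorem 1.** *In the Ginibre ensemble, fix $|z|<1$ and let $m\to\infty$ with $m/n\to c\in[0,1]$. The empirical spectral measure of $\rho_A$ converges in law to $\mu_c$ dilated by the random factor $\theta_z^{-1/2}$. In the variable $\lambda/\sqrt{1-|z|^2}$, the limiting mean density at modulus $u$ is*
$$\frac1\pi\int_0^{u^{-2}}\frac{g^2e^{-g}\,dg}{\sqrt{(1-c)^2+4cgu^2}} .\tag{5}$$

*Proof.* Under $\mathbb P_0$ the mean spectral measure of $W/\sqrt N$ is rotation invariant. Write $(a)_k$ for the rising factorial. By (3), the $2k$-th radial moment is
$$\frac1m\sum_{j=0}^{m-1}\frac{(j+1)_k(j+\nu+1)_k}{N^k}\ \to\ \int_0^1[v(1-c+cv)]^k\,dv=\int|\lambda|^{2k}d\mu_c .$$
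Since $\mathrm{Var}(T/\sqrt N)=1$, (4) upgrades this to convergence of the empirical measure in probability. Now apply (2) and Lemma 1. Averaging over $\gamma_2$ gives (5). ∎

At $c=0$, (5) is the density found in [4]. At equal bipartition it equals $(2\pi u)^{-1}\int_0^{u^{-2}}g^{3/2}e^{-g}dg$, which keeps the $u^{-6}$ tail but diverges at the origin.

***Page Curve.***— Let $\psi$ be the digamma function, and set
$$\eta_j=\frac{j}{2m}\quad(j\le m),\qquad \eta_j=\psi(j+1)-\psi(m+1)+\frac{m+1}{2(j+1)}\quad(j\ge m).$$
Define a polynomial $p$ and its coefficients $c_a$ by
$$p(\xi)=\frac{m-1}{2n}\,\xi+\sum_{j=0}^{n-1}\binom{n-1}{j}\xi^j(1-\xi)^{n-1-j}\eta_j=\sum_{a=0}^{n-1}c_a(1-\xi)^a .\tag{6}$$
Finally, let $\chi_0=1$ and, for $a\ge1$,
$$\chi_a(\Omega)=a\binom Na\int_0^\infty\Big(\frac{(\Omega-1)t}{\Omega+t}\Big)^{a}\frac{dt}{t(1+t)^{N-1}} .\tag{7}$$

**Theorem 2 (non-Hermitian Page formula).** *For all $2\le m\le n$ and all $\Omega\ge1$,*
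$$\mathbb E[S\,|\,\Omega]=\psi(N+1)-\frac{\psi(m+1)+\psi(n+1)}2-\frac{\log\Omega}2-\frac12\sum_{a=0}^{n-1}c_a\chi_a(\Omega).\tag{8}$$

At $\Omega=1$ only $c_0=p(1)=\psi(n+1)-\psi(m+1)+(m-1)/n$ contributes. We recover Page's value $\psi(N+1)-\psi(n+1)-(m-1)/2n$.

At equal bipartition $p(\xi)=(1-1/m)\xi$, and
$$\mathbb E[S\,|\,\Omega]=\mathbb E[S\,|\,1]-\frac{\log\Omega}{2}+\binom m2\int_0^\infty\frac{(\Omega-1)\,dt}{(\Omega+t)(1+t)^{m^2-1}} .\tag{9}$$

For large $m$, (8) reduces to the elementary function
$$\mathcal P(\Omega)=\begin{cases}\displaystyle\log m-\frac m{4n}\Big(\Omega+\frac1\Omega\Big),&\Omega\le n/m,\\[3mm] \displaystyle\frac12\log\frac N\Omega-\frac1{4\Omega}\Big(\frac nm+\frac mn\Big),&\Omega\ge n/m.\end{cases}\tag{10}$$

**Theorem 3.** *Let $8\le m\le n$.*

*(a) There is an absolute constant $C$ such that $|\mathbb E[S|\Omega]-\mathcal P(\Omega)|\le C/m$ for every $\Omega\ge1$.*

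*(b) For every $D>0$, all $N\ge N_0(D)$ and all $1\le\Omega\le N/\log^2N$,*
$$\mathbb P\Big(|S-\mathcal P(\Omega)|>\big(m^{-1}+\sqrt{\Omega/N}\big)\log^3N\ \Big|\ \Omega\Big)\le N^{-D}.$$

The order $1/m$ in (a) is optimal, as one sees by letting $\Omega\to\infty$ in (9).

With $v=\log(\kappa\Omega)$, the two expressions in (10) differ by $(v-\sinh v)/2$, so the transition is of third order. It occurs at the parameter value where the non-Hermitian Marchenko–Pastur law of [12], with correlation $\Omega^{-1/2}$, reaches the origin. Note also that
$$\big|\mathcal P(\Omega)-\min\{\log m,\ \tfrac12\log(N/\Omega)\}\big|\le\tfrac12 .\tag{11}$$

Bulk Ginibre eigenstates have $\Omega$ of order $N$, and there $S$ does not concentrate. We determine its law from a central limit theorem, proved by the cumulant method of Rider and Virág [13] (see [14] for products of square matrices).

**Lemma 2.** *Form $T$ and $Y$ from the eigenvalues of $W/\sqrt N$. Under $\mathbb P_0$, as $m\to\infty$ with arbitrary $n\ge m$, the pair $(T,2Y)$ converges in law and in all moments to two independent standard complex Gaussians.*

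**Theorem 4.** *Consider the complex Ginibre ensemble.*

*(a) For all $2\le m\le n$,*
$$\mathbb E[S\,|\,z=0]=\tfrac12\big[1-\gamma+\psi(N+1)-\psi(m+1)-\psi(n+1)\big].$$

*(b) Fix $|z|<1$ and let $m\to\infty$ with arbitrary $n\ge m$. Then*
$$S\ \Rightarrow\ \frac12\log\theta_z+\frac{Z}{2\sqrt{\theta_z}},\tag{12}$$
*where $Z$ is a standard complex Gaussian independent of $\theta_z$. The mean converges to the right side of (1), and*
$$\mathbb E\big[\,|S-\mathbb E[S|z]|^2\,\big|\,z\big]\ \to\ \frac{\pi^2}{24}-\frac{|z|^2}{4}.\tag{13}$$

*(c) Let $|z|=1+\delta/\sqrt N$ with $\delta$ fixed, $m\ge8$ and $N\to\infty$. Then*
$$\mathbb E[S\,|\,z]=\min\{\log m,\tfrac14\log N\}+O(1).$$
*Suppose further that $m=N^{f+o(1)}$. If $0<f<1/4$, then $S-\log m\to0$ in probability. If $1/4<f\le1/2$, then $S-\frac14\log N\Rightarrow-\frac12\log\sigma_\delta$.*

*Proof.* (a) By (B), $1/\Omega$ is Beta$(2,N-1)$, so $\mathbb E\log\Omega=\psi(N+1)-\psi(2)$. Equation (S8) below with $k=0$ gives $\mathbb E\chi_a=1$. The sum in (8) thus averages to $p(0)=0$, and $\psi(2)=1-\gamma$.

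(b) Use the normalization of Lemma 2. The variable $Z=-2Y|T|/T$ is asymptotically a standard Gaussian independent of $T$. Hence (2) and Lemma 1 give (12).

For the moments, observe that
$$\sqrt\theta\,|S|\le\frac{N}{\|P\|\|Q\|}\big(|T|\,\big|\log|T|\big|+|Y|\big).$$
By Lemma 2 the right side is bounded in each $L^q(\mathbb P_0)$ for large $m$. Lemma 1 and Hölder's inequality then show that $D_N|S|^2$ is uniformly integrable, so the first two moments converge. The limits follow from $\mathbb E\log\gamma_2=1-\gamma$, $\mathrm{Var}\log\gamma_2=\pi^2/6-1$ and $\mathbb E\gamma_2^{-1}=1$.

(c) By (B), $u=\sqrt N/\Omega$ has density $uE_N(u)q_N(u)$, with $\deg q_N\le2$ and
$$E_N(u)=(1-u/\sqrt N)_+^{N-2}e^{\sqrt N|z|^2u}\le e^{C_\delta u-u^2/4}.$$
Since $E_N$ is bounded below on $[1,2]$, the coefficients of $q_N$ are bounded, as in Lemma 1. Thus $\mathbb E|\log u|=O(1)$, and Theorem 3(a) with (11) gives the mean.

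If $m=N^{f+o(1)}$ with $f>0$, Theorem 3(b) gives $S-\mathcal P(\Omega)\to0$ in probability. Also $\kappa\Omega$ tends in probability to $0$ for $f<1/4$ and to $\infty$ for $f>1/4$. The two limits now follow from (10). ∎

At $z=0$, (13) equals $0.411\ldots$, whereas [4] reports about $0.906$. The discrepancy comes from the constraint $\mathrm{Tr}\rho_A=1$. The approximation in [4] is $\rho_A\approx m^{-1}+rM$, with $r=\theta_z^{-1/2}$ and $M$ a Ginibre matrix, and its trace fluctuates. This adds a term $-r\log r\,\mathrm{Tr}M$ to the entropy. At $z=0$ that term has variance $(\gamma^2+\pi^2/6)/4\approx0.495$, which accounts for the difference.

***Universality.***— Theorems 2 and 3 do not refer to the Ginibre ensemble. They hold, conditionally on the eigenvalue and on $\Omega$, for every ensemble with simple spectrum that is invariant under $H\mapsto UHU^\dagger$. Examples are the elliptic Ginibre ensemble at any strength of non-Hermiticity, truncated Haar unitaries, and products of Ginibre matrices. They also hold for a simple eigenvalue of any fixed Hamiltonian if the bipartition is Haar random.

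In all these cases the Page curve has the same shape. If $m=N^{f+o(1)}$ with $0<f\le1/2$, and $\Omega=N^{a+o(1)}$ with $0\le a<1$, then Theorem 3(b) and (11) give
$$\frac{S}{\log N}\to\min\Big\{f,\frac{1-a}2\Big\}\quad\text{in probability}.$$

***Discussion.***— Page's curve and the plateau of [4] are the cases $\Omega=1$ and $\Omega\asymp N$ of a single formula. Between them, the entropy follows a volume law until $N_A$ reaches $\sqrt{N/\Omega}$ and is flat afterwards, up to a bounded correction.

Our proofs rely on unitary invariance. They do not cover non-invariant ensembles with a fixed bipartition, such as the Bernoulli and SYK models examined numerically in [4]. For those models (10) is a prediction without free parameters, which can be tested by sorting eigenstates according to their overlap.

# Supplemental Materials

## I. The Exact Formula

We prove Theorem 2. Like Page [1], we compute first in a Gaussian model with unconstrained trace. Here the model has a correlation parameter, and we recover the mean at fixed $\Omega$ by inverting a transform in that parameter.

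For $0\le\tau<1$ set
$$\xi=\tau^2,\qquad y=\frac\xi{1-\xi},\qquad \omega=\sqrt{y(1+y)}=\frac\tau{1-\xi},\qquad d\mathbb P_\tau=(1-\xi)^Ne^{2\tau\mathrm{Re}\,T}d\mathbb P_0 .$$
This is the non-Hermitian Wishart ensemble of [7], and $\mathbb E_\tau T=N\omega$. By (A), its eigenvalues are determinantal. The kernel is the projection $\Pi=\Pi_\tau$ in $L^2(w)$ onto
$$V_\tau=\{e^{\tau\lambda}q(\lambda):\deg q<m\}.$$
We write $\langle A\rangle=\mathrm{Tr}\,\Pi A$.

**Step 1: two differential identities.** On the closed span of the orthonormal vectors $e_j=\lambda^j/\sqrt{j!(j+\nu)!}$, consider
$$K_+=\lambda,\qquad K_-=K_+^\dagger=\lambda\partial^2+(\nu+1)\partial,\qquad J=\lambda\partial .$$
This is the Barut–Girardello realization of $su(1,1)$ [15], with $K_+e_{j-1}=\sqrt{j(j+\nu)}\,e_j$ and $Je_j=je_j$. Vectors in $V_\tau$ have exponentially decaying coefficients. All operators below are banded with polynomially growing entries, so the traces converge and are cyclic.

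Direct differentiation gives
$$(J-\tau K_+)e^{\tau\lambda}q=e^{\tau\lambda}Jq,\qquad (K_--\tau J)e^{\tau\lambda}q=e^{\tau\lambda}\big(K_-+\tau J+\tau(\nu+1)\big)q .$$
Both operators therefore preserve $V_\tau$. With $X=(1-\Pi)K_+\Pi$, this means $(1-\Pi)J\Pi=\tau X$ and $(1-\Pi)K_-\Pi=\tau^2X$. Also $\partial_\tau(e^{\tau\lambda}q)=K_+e^{\tau\lambda}q$. Consequently
$$\partial_\tau\Pi=X+X^\dagger,\quad [J,\Pi]=\tau(X-X^\dagger),\quad [K_+,\Pi]=X-\tau^2X^\dagger,\quad [K_-,\Pi]=\tau^2X-X^\dagger .$$
We use these together with $\langle[A,A']\rangle=-\mathrm{Tr}\,[A,\Pi]A'$ and $\omega\partial_y=\frac{1-\tau^2}2\partial_\tau$.

If $A$ is diagonal, then $[J,A]=0$ gives $\mathrm{Tr}XA=\mathrm{Tr}X^\dagger A$ for $\tau>0$. Hence
$$\langle[A,K_+]\rangle=\omega\,\partial_y\langle A\rangle .$$
If $A=g(J)K_+$, then $[J,A]=A$ gives $\langle A\rangle=\tau\,\mathrm{Tr}(X^\dagger-X)A$. Hence
$$\langle[K_-,A]\rangle=\frac{1-\tau^2}2\partial_\tau\langle A\rangle+\frac{1+\tau^2}{2\tau}\langle A\rangle=\partial_y\big(\omega\langle A\rangle\big).$$

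For a sequence $g(j)$, $j\ge1$, of polynomial growth, define
$$\Phi_g(y)=\omega\langle g(J)K_+\rangle,\qquad G(j)=j(j+\nu)g(j),\qquad G(0)=0 .$$
Then $[K_-,g(J)K_+]=G(J+1)-G(J)$, and the two identities become
$$\Phi_g'=\langle G(J+1)-G(J)\rangle,\qquad \omega^2\Phi_g''=\Phi_{\Delta G},\tag{S1}$$
where $\Delta G(j)=G(j+1)-2G(j)+G(j-1)$. In particular $\Phi_g(0)=0$ and $\Phi_g'(0)=G(m)=Ng(m)$.

**Step 2: three special cases.** Let $B$ be Binomial$(n,\xi)$ and put
$$M_k=(1+y)^k\,\mathbb E\Big[\binom{B-m}k\mathbf 1_{B\ge m}\Big].$$
The identity $(1+y)\partial_y\mathbb Ef(B)=\mathbb E[(n-B)(f(B+1)-f(B))]$ gives
$$M_k'=(\nu+1-k)M_{k-1},\qquad M_k(0)=0\qquad(k\ge1).\tag{S2}$$

We claim that $\|\Pi e_0\|^2=1-M_0$. The vectors $v_a=e^{a\lambda}$, $|a|<1$, have inner products $\nu!\,(1-\bar ab)^{-\nu-1}$. These are preserved by
$$v_a\mapsto\Big(\frac{\sqrt{1-\xi}}{1-\tau a}\Big)^{\nu+1}v_{(\tau-a)/(1-\tau a)},$$
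so this map extends to an isometry. The space $V_\tau$ is spanned by $\partial_a^jv_a|_{a=\tau}$ for $j<m$, and is therefore mapped onto $V_0$. The vector $v_0=\sqrt{\nu!}\,e_0$ is mapped to $(1-\xi)^{(\nu+1)/2}v_\tau$. Thus
$$\|\Pi e_0\|^2=(1-\xi)^{\nu+1}\sum_{j<m}\binom{j+\nu}j\xi^j=\mathbb P(B<m).$$
The last equality is the usual relation between the negative binomial and binomial laws. This proves the claim.

For $g(j)=1/(j+\nu)$, the first equation of (S1) reads $\Phi_g'=m$. For $g(j)=1/j$, it reads $\Phi_g'=m+\nu\|\Pi e_0\|^2=n-M_1'$. Together with $\mathbb E_\tau T=N\omega$, we obtain
$$\Phi_1=N\omega^2,\qquad \Phi_{1/(j+\nu)}=my,\qquad \Phi_{1/j}=ny-M_1 .\tag{S3}$$

**Step 3: the mean of $Y$.** From now on $g(j)=\psi(j+1)+\psi(j+\nu+1)$. Differentiating (3) in $s$ shows that multiplication by $\lambda\log|\lambda|$ has the same matrix elements between the $e_j$ as $\frac12g(J)K_+$. Hence $\mathbb E_\tau Y=\Phi_g/2\omega$.

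The recursion $\psi(j+1)=\psi(j)+1/j$ gives
$$\Delta G(j)=2g(j)+6+\frac{\nu-1}j-\frac{\nu+1}{j+\nu}\qquad(j\ge1).$$
Write $\Phi_g=N\omega^2\bar g$, so that $\bar g(0)=g(m)$. By (S1)–(S3),
$$N(\omega^4\bar g')'=\omega^2\Phi_g''-2\Phi_g=6Ny(1+y)+(\nu^2-m-n)y-M_2' .$$
We integrate once. The constant of integration vanishes because $\bar g$ is bounded near $y=0$, so
$$N(1+y)^2\bar g'=2N(1+y)+\binom m2+\binom n2-\frac{M_2}{y^2}.\tag{S4}$$

The definition of $\eta_j$ is equivalent to $\eta_0=0$ and
$$\eta_{j+1}-\eta_j=\frac1{2m}\bigg[1-\binom{(j+2-m)_+}2\Big/\binom{j+2}2\bigg].$$
Differentiating (6) gives
$$p'(\xi)=\frac{m-1}{2n}+(n-1)\sum_{j=0}^{n-2}\binom{n-2}j\xi^j(1-\xi)^{n-2-j}(\eta_{j+1}-\eta_j).\tag{S5}$$
Since $\binom n2\binom{n-2}j=\binom n{j+2}\binom{j+2}2$, the last three terms of (S4) add up to $Np'(\xi)$. Using $d\xi=dy/(1+y)^2$, we conclude that
$$\mathbb E_\tau Y=\frac{N\omega}2\big[g(m)-2\log(1-\xi)+p(\xi)\big].\tag{S6}$$

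**Step 4: inversion.** Put $x=1/\Omega$ and define $\phi$ by
$$\mathbb E[S|\Omega]=\psi(N+1)-\tfrac12g(m)+\tfrac12\log x-\tfrac12\phi(x).$$
We must show that $\phi=\sum_ac_a\chi_a$. The function $\phi$ is continuous on $(0,1]$. Also $x\phi(x)$ is bounded, because $\|\rho_A\|\le\sqrt\Omega$ implies $|S|\le m\Omega$.

By (2),
$$Y=T\big(\log(\|P\|\|Q\|)+\tfrac12\log x-S\big).$$
The independence noted after (2) allows us to replace $S$ by $\mathbb E[S|\Omega]$ in $\mathbb E_\tau Y$. We then expand $Te^{\tau T+\tau\bar T}$ and average over $\arg T$, which leaves
$$\sum_{k\ge0}\frac{\tau^{2k+1}|T|^{2k+2}}{k!\,(k+1)!}.$$
The expansion is justified by $2|T|\le\|P\|^2+\|Q\|^2$ and $\mathbb E_0\sqrt\Omega<\infty$.

We have $\mathbb E_0|T|^{2k}=k!\,(N)_k$. Under the weight $|T|^{2k+2}$, the squared norms become Gamma$(N+k+1)$ and $x$ becomes a Beta$(k+2,N-1)$ variable $x_k$. Let $\pi^{M}_k=(1-\xi)^M\xi^k(M)_k/k!$ denote the negative binomial weights. Then
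$$\mathbb E_\tau Y=N\omega\sum_{k\ge0}\pi_k^{N+1}\Big[\psi(N+k+1)-\psi(N+1)+\tfrac12g(m)+\tfrac12\mathbb E\phi(x_k)\Big].$$
Differentiating $\sum_k\pi^M_k=1$ in $M$ shows that the difference of digamma functions averages to $-\log(1-\xi)$. Comparison with (S6) gives
$$\sum_{k\ge0}\pi_k^{N+1}\,\mathbb E\phi(x_k)=p(\xi),\qquad 0<\xi<1.\tag{S7}$$
This power series identity determines every $\mathbb E\phi(x_k)$. By uniqueness in the Hausdorff moment problem, it determines $\phi$.

It remains to check that $\sum_ac_a\chi_a$ solves (S7). For $a\ge1$, let $b$ be Beta$(N+1-a,a)$. The substitution $b=(1+xt)/(1+t)$ in (7) shows that
$$(1-x)^{N-2}\chi_a(1/x)=\mathbb E\big[b^{-2}(1-x/b)_+^{N-2}\big].$$
Integrating against $x^{k+1}$ gives
$$\mathbb E\chi_a(1/x_k)=\mathbb Eb^k=\frac{(N+1-a)_k}{(N+1)_k}.\tag{S8}$$
Therefore $\sum_k\pi_k^{N+1}\mathbb E\chi_a(1/x_k)=(1-\xi)^a$, which also holds for $a=0$. By (6), Theorem 2 follows. ∎

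## II. Uniform Asymptotics

We prove Theorem 3(a). Keep $x=1/\Omega$ and $\phi=\sum_ac_a\chi_a$. Since $\psi(k+1)=\log k+O(1/k)$, it suffices to prove
$$\big|\tfrac12\log(Nx)-\tfrac12p(x)-\mathcal P(1/x)\big|\le C/m,\tag{S9}$$
$$|\phi(x)-p(x)|\le C/m.\tag{S10}$$

**Proof of (S9).** Let $\Theta(u)=u/2$ for $u\le1$ and $\Theta(u)=\log u+1/(2u)$ for $u\ge1$. Then $\eta_j=\Theta(j/m)+O(1/m)$ uniformly in $j$, and
$$2\mathcal P(1/x)=\log(Nx)-\kappa x/2-\Theta(x/\kappa).$$
Since $|\Theta''(u)|\le1/u$, for $u>0$ and $v\ge0$ we have
$$|\Theta(v)-\Theta(u)-\Theta'(u)(v-u)|\le v\log(v/u)-v+u\le(v-u)^2/u .$$
Take $mv$ to be Binomial$(n-1,x)$ and $u=\mathbb Ev$. The right side then has mean at most $1/m$. Finally $|u-x/\kappa|\le1/m$ and $|\Theta'|\le1/2$. Inserting these estimates in (6) proves (S9).

**Proof of (S10).** The sum defining $\phi$ can have large cancellations. We avoid them by writing $\phi(x)$ as an average of $p$ over complex points near $x$.

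Let $(t,t')$ have density $N(N-1)(1+t+t')^{-N-1}$ on $\mathbb R_+^2$, and put
$$s=t+t',\qquad \Lambda=\frac{(1-x)(1+s)}{1+xt},\qquad \alpha_0=2\arctan\sqrt{xt}.$$
Let $\mathsf P_k$ be the Legendre polynomials, with $\mathsf P_{-1}=1$. For $a\ge1$, termwise differentiation and Pfaff's transformation give
$$\frac{\partial_t^{a-1}}{(a-1)!}\frac{t^{a-1}}{(1+xt)^a}={}_2F_1(a,a;1;-xt)=\frac{\mathsf P_{a-1}(\cos\alpha_0)}{(1+xt)^a}.$$
Integrate out $t'$, and then integrate by parts $a-1$ times in $t$. The boundary terms vanish, and for $1\le a<n$ we find
$$\mathbb E\big[\Lambda^a\mathsf P_{a-1}(\cos\alpha_0)\big]=(1-x)^a\frac{N(N-1)}{N-a}\int_0^\infty\frac{{}_2F_1(a,a;1;-xt)}{(1+t)^{N-a}}\,dt=\chi_a(1/x).$$

Define $\alpha\in[-\alpha_0,\alpha_0]$ by $\sin(\alpha/2)=\sin(\alpha_0/2)\cos\beta$, where $\beta$ is independent and uniform on $[0,\pi]$. In this variable the Mehler–Dirichlet formula reads
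$$\mathsf P_{a-1}(\cos\alpha_0)=\mathbb E_\beta\big[e^{ia\alpha}(1-i\tan(\alpha/2))\big]\qquad(a\ge0).$$
Setting $\zeta=1-\Lambda e^{i\alpha}$, we obtain
$$\phi(x)-p(x)=\mathbb E\big[(p(\zeta)-p(x))(1-i\tan(\alpha/2))\big].\tag{S11}$$
The last factor has modulus at most $\sqrt{1+xt}\le1+s$.

To locate $\zeta$, use $|\zeta|\le|1-\Lambda e^{i\alpha_0}|$ and
$$1-\Lambda e^{i\alpha_0}=\frac{(\sqrt x-i\sqrt t)^2-(1-x)t'}{(1-i\sqrt{xt})^2}.$$
Together with $|\Lambda-(1-x)|\le s$ and $|\alpha|\le2\sqrt{xs}$, this gives
$$|\zeta|\le x+s,\qquad |1-\zeta|\le1-x+s,\qquad |\zeta-x|\le s+2\sqrt{xs}.$$
By convexity, the first two bounds hold at every point $\zeta'$ of the segment from $x$ to $\zeta$. In particular $|\zeta'|\ge x-s$. Since $1/\kappa\le n$, on this segment
$$\varrho:=|\zeta'|+|1-\zeta'|\le(1+s)^2,\qquad \kappa+x\le(\kappa+|\zeta'|)(1+s)^n .$$

We have $0\le\eta_{j+1}-\eta_j\le\min\{1/(2m),1/(j+1)\}$. Hence (S5) yields
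$$|p'(\zeta')|\le\frac12+\varrho^{\,n}\min\Big\{\frac1\kappa,\frac1{|\zeta'|}\Big\}\le\frac{3\varrho^{\,n}}{\kappa+|\zeta'|}\le\frac{3(1+s)^{3n}}{\kappa+x}.$$
The variable $s$ has density $N(N-1)s(1+s)^{-N-1}$, and $3n+1\le N/2$ because $m\ge8$. Therefore (S11) gives
$$|\phi(x)-p(x)|\le\frac{3\,\mathbb E\big[(1+s)^{N/2}(s+2\sqrt{xs})\big]}{\kappa+x}\le C\,\frac{1/N+\sqrt{x/N}}{\kappa+x}\le\frac{C'}{m}.$$
The last step uses $\kappa+x\ge2\sqrt{\kappa x}$ and $N\kappa=m^2$. ∎

## III. Concentration

We prove Theorem 3(b), first under $\mathbb P_\tau$ and then conditionally on the overlap. Fix $1<\Omega_0\le N/\log^2N$, and set
$$\xi=\tau^2=1/\Omega_0,\qquad \varepsilon=m^{-1}+\sqrt{\Omega_0/N},\qquad \mathcal E=\{|S-\mathcal P(\Omega_0)|>\varepsilon\log^3N\}.$$
Fix a large $D'$. Constants may depend on $D'$, and "with high probability" means with probability $1-O(N^{-D'})$.

**Step 1: the Gaussian model.** Completing the square shows that, under $\mathbb P_\tau$,
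$$\hat W:=\frac W{N\omega}=\frac1N\Big(P_0P_0^\dagger+\sqrt{\Omega_0-1}\,P_0Q_0^\dagger\Big),$$
where $P_0,Q_0$ are independent standard Gaussian matrices. Let $\hat\lambda_j,\hat T,\hat Y$ refer to $\hat W$. Then $\mathrm{Var}\,\hat T=\Omega_0/N$, and Bernstein's inequality gives
$$|\hat T-1|\le C\sqrt{\Omega_0\log N/N}=o(1)$$
with high probability. By (S6) and (S9),
$$-\mathbb E_\tau\hat Y=\log(N\tau)-\tfrac12g(m)-\tfrac12p(\xi)=\mathcal P(\Omega_0)+O(1/m).$$

Given $P_0$, the matrix $P_0Q_0^\dagger$ is distributed as $(P_0P_0^\dagger)^{1/2}$ times an $m\times m$ standard Gaussian matrix. The usual Gaussian norm bounds and $n\ge\sqrt N$ therefore give
$$\|\hat W\|_{\rm op}\le r:=C\varepsilon\sqrt{\log N}$$
with high probability.

Let $\tilde f$ be the function $\lambda\log\max\{|\lambda|,N^{-2}\}$, evaluated at the nearest point of the disk of radius $r$. It has Lipschitz constant at most $C\log N$ and is bounded by $Cr\log N$. When $\|\hat W\|_{\rm op}\le r$, we have $|\hat Y-\sum_j\tilde f(\hat\lambda_j)|\le1/N$. Both variables have second moments polynomially bounded in $N$, so their means also differ by $O(1/N)$ once $D'$ is large.

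We now use an exponential bound of the type proved by Breuer and Duits [16], and include a short argument. Let $\varphi$ be the real or imaginary part of $\tilde f$, and put $F(t)=\log\mathbb E_\tau e^{t\sum_j\varphi(\hat\lambda_j)}$. The process tilted by $e^{t\sum\varphi}$ again has a projection kernel. Write multiplication by $\varphi$ in blocks $\varphi_{ij}$ with respect to that projection and its complement. The second and third cumulants are
$$F''=\mathrm{Tr}\,\varphi_{12}\varphi_{21},\qquad F'''=\mathrm{Tr}\,\varphi_{12}\varphi_{22}\varphi_{21}-\mathrm{Tr}\,\varphi_{11}\varphi_{12}\varphi_{21}.$$
Thus $|F'''|\le2\|\varphi\|_\infty F''$, and so $F''(t)\le e^{2|t|\|\varphi\|_\infty}F''(0)$. By (4), $F''(0)\le Cr^2\log^2N$.

Markov's inequality at $t=\pm1/(r\log N)$ now gives
$$|\hat Y+\mathcal P(\Omega_0)|\le Cr\log^2N$$
with high probability. Since $S=\log|\hat T|-\hat Y/\hat T$ and $|\mathcal P(\Omega_0)|\le C\log N$, we conclude that $\mathbb P_\tau(\mathcal E)=O(N^{-D'})$.

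**Step 2: conditioning on the overlap.** By (A), $|(S_2)_{12}|^2$ is a standard exponential variable, independent of all other entries of $S_1,S_2,S_3$. This remains true under $\mathbb P_\tau$, whose density depends only on $T$.

The other entries determine whether $\mathcal E$ occurs. Given them, $\Omega$ has a density bounded by $|T|^2/\|P\|^2$, by (2). This quantity is at most $\|Q\|^2$. Let $\varpi$ be the density of $\Omega$ under $\mathbb P_\tau$. Since $\rho$ is still unitarily invariant, the Cauchy–Schwarz inequality gives, for almost every $\Omega>1$,
$$\varpi(\Omega)\,\mathbb P(\mathcal E\,|\,\Omega)\le\mathbb E_\tau\big[\mathbf 1_{\mathcal E}\|Q\|^2\big]\le\frac{N+1}{1-\xi}\,\mathbb P_\tau(\mathcal E)^{1/2}.\tag{S12}$$

Expanding $e^{\tau T+\tau\bar T}$ as in Section I shows that $1/\Omega$ is a mixture of the Beta$(k+1,N-1)$ laws with weights $\pi_k^N$. In particular $\varpi$ is lower semicontinuous. So is $\mathbb P(\mathcal E|\Omega)$, because $\mathcal E$ is open. Hence (S12) holds for every $\Omega>1$.

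Evaluating the mixture at $1/\Omega=\xi$ gives
$$\varpi(\Omega_0)=\frac{(N-1)\xi^2}{(1-\xi)^2}\sum_k(\pi_k^N)^2 .$$
The law $\pi^N$ has mean $N\xi/(1-\xi)$, so half of its mass lies on at most $3N/(1-\xi)$ points. Thus $\sum_k(\pi^N_k)^2\ge(1-\xi)/(12N)$, and (S12) gives
$$\mathbb P(\mathcal E\,|\,\Omega_0)\le CN\Omega_0^2\,N^{-D'/2}.$$
Taking $D'>2D+6$ proves the claim for $\Omega_0>1$. The case $\Omega_0=1$ follows by Fatou's lemma as $\Omega_0\downarrow1$. ∎

## IV. The Central Limit Theorem

We prove Lemma 2. After dividing $\lambda$ by $\sqrt N$, the moments (3) become
$$h(s)=N^{-s}\Gamma(s+1)\Gamma(s+\nu+1).$$
Put $\ell=\log h$. For large $j$ and bounded complex $u$, we have, uniformly in $\nu$,
$$\ell(j+u)=\ell(j)+u\ell'(j)+\tfrac12u^2\ell''(j)+O(j^{-2}),\tag{S13}$$
$$\ell'(j)=\log\frac{j(j+\nu)}N+O(j^{-1}),\qquad \ell''(j)=\frac1j+\frac1{j+\nu}+O(j^{-2}).$$
In particular $h(m+u)/h(m)\to1$ locally uniformly in $u$.

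**Step 1: second moments.** By rotation invariance, $T,Y,T^2,TY,Y^2$ all have mean zero. The covariance of $\sum\varphi_1(\lambda_j)$ and $\sum\varphi_2(\lambda_j)$ is $\mathrm{Tr}\,\Pi\bar\varphi_2(1-\Pi)\varphi_1\Pi$. Evaluating it in the basis $e_j$ gives $\mathbb E_0|T|^2=1$, $\mathbb E_0Y\bar T=\ell'(m)/2\to0$, and
$$4\,\mathbb E_0|Y|^2=\ell'(m)^2+\sum_{j=1}^m\frac{j(j+\nu)}N\,\ell''(j)\ \to\ 1 .$$

It remains to show that, for fixed $\beta_1,\beta_2\in\mathbb C$ and $r\ge3$, the $r$-th cumulant $C_r$ of $\sum_j\varphi(\lambda_j)$ tends to zero, where
$$\varphi=\mathrm{Re}(\beta_1\lambda+\beta_2\lambda\log|\lambda|).$$
Let $\mathsf M_k$ be the infinite matrix of multiplication by $\varphi^k$ between the $e_j$. It has bandwidth $k$. The cumulant formula for determinantal processes [17] is
$$C_r=\sum_{l=1}^r\frac{(-1)^{l-1}}l\sum_{\substack{r_1+\dots+r_l=r\\ r_i\ge1}}\frac{r!}{r_1!\cdots r_l!}\,\mathrm{Tr}\big(\Pi\mathsf M_{r_l}\Pi\cdots\Pi\mathsf M_{r_1}\Pi\big).\tag{S14}$$
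Let $C_r^\circ$ be the same expression with the projections between the matrices removed.

For complex $a,b$ with $a-b\in\mathbb Z$, write $\lambda^a\bar\lambda^b=|\lambda|^{a+b}e^{i(a-b)\arg\lambda}$. Cauchy's formula for $\epsilon\mapsto|\lambda|^{2\epsilon}$ gives
$$\varphi=\int\lambda^a\bar\lambda^b\,d\mu(a,b).$$
Here $\mu$ is a fixed finite complex measure, supported on the pairs $(1+\epsilon,\epsilon)$ and $(\epsilon,1+\epsilon)$ with $|\epsilon|=1/8$. On its support $\mathrm{Re}(a+b)\ge3/4$. The only nonzero entry of $\lambda^a\bar\lambda^b$ in column $j$ lies in row $i=j+a-b$, and it equals $h(j+a)/\sqrt{h(i)h(j)}$.

**Step 2: $C_r^\circ\to0$.** Since $(\nu+1)/N\le1/m$, each entry of $\mathsf M_k$ with bounded indices is $O(m^{-3k/8})$. We may therefore restrict the trace to $j_0\le j<m$, with $j_0$ a large constant.

Expand the $r$ factors of $\varphi$ using $\mu^{\otimes r}$. Let $A_i,B_i$ be the sums of the exponents in the $i$-th block, and put $d_i=\sum_{i'\le i}(A_{i'}-B_{i'})$. Then
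$$(\mathsf M_{r_l}\cdots\mathsf M_{r_1})_{jj}=\int\mathbf 1_{d_l=0}\prod_{i=1}^l\frac{h(j+d_i+B_i)}{h(j+d_i)}\,d\mu^{\otimes r}.$$
On $\{d_l=0\}$, set $A=\sum_iA_i=\sum_iB_i$. By (S13), the product equals
$$\frac{h(j+A)}{h(j)}\Big[1-\ell''(j)\sum_{i<i'}B_iA_{i'}+O(j^{-2})\Big].$$
Because $\mathrm{Re}\,A\ge3r/8>1$ and $j(j+\nu)/N\le j/m$, the prefactor is $O(j/m)$.

By the permutation symmetry of $\mu^{\otimes r}$, we may replace $\sum_{i<i'}B_iA_{i'}$ under the integral by $\frac12b_1a_2(r^2-\sum_ir_i^2)$. Hence
$$(\mathsf M_{r_l}\cdots\mathsf M_{r_1})_{jj}=u_j+v_j\sum_ir_i^2+O\Big(\frac1{jm}\Big),$$
where $u_j$ and $v_j$ do not depend on the composition $(r_1,\dots,r_l)$.

When the trace in (S14) is replaced by $1$ or by $\sum_ir_i^2$, the resulting sums have the exponential generating functions
$$\sum_{l\ge1}\frac{(-1)^{l-1}}l(e^t-1)^l=t,\qquad \sum_{l\ge1}(1-e^t)^{l-1}(t+t^2)e^t=t+t^2 .$$
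Both sums therefore vanish for $r\ge3$. Only the error terms remain, and $C_r^\circ=O(m^{-1}\log m)$.

**Step 3: the boundary terms.** The difference $C_r-C_r^\circ$ collects the closed index paths that start below $m$ and reach an index at least $m$. It is a fixed polynomial in the entries $(\mathsf M_k)_{m+i,m+j}$ with $k,|i|,|j|\le r$.

Since $h(m+u)/h(m)\to1$, each such entry converges to the $(i-j)$-th Fourier coefficient of $\varphi^k$ on the unit circle. The function $\lambda\log|\lambda|$ vanishes on that circle. Hence $\lim C_r$ exists and does not depend on $\beta_2$.

For $\beta_2=0$ the statistic is $\mathrm{Re}(\beta_1T)$, and $T$ is $\|P\|/\sqrt N$ times an independent standard Gaussian. Its moments converge to Gaussian moments, so $\lim C_r=0$. This proves Lemma 2. ∎
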